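# Graph Sparsification Preserves the Representation of Every Node in Deep Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a graph by an $\varepsilon$-spectral sparsifier is known to change the embeddings of a polynomial-filter graph neural network (GNN) by $O(\varepsilon)$ in Frobenius norm. The constant contains one term per layer. For a normalized $K$-layer network on $n$ nodes, the bound allows a single node to move by order $K\sqrt n\,\varepsilon$.

We prove a nodewise guarantee in which errors do not accumulate across layers. Fix a network of total filter degree $T$ built on a lazy random walk. Sampling $O(n\varepsilon^{-2}\log(nT))$ edges by effective resistance gives the nodewise errors an exponential tail at scale $\varepsilon$, relative to the a priori bound on the embeddings. For the scaled Laplacian, every embedding, pairwise distance and Gram entry is then preserved to within $O(\varepsilon\log n)$. The edge count is optimal up to its logarithmic factor. A degree-preserving sampler with $O(\log^4 n)$ times as many edges removes the laziness assumption and covers the standard graph convolutional network (GCN).

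Spectral approximation alone cannot give such a guarantee. For arbitrary spectral sparsifiers and low-pass filters, we show that the sum over layers in the Frobenius bound can still be replaced by a maximum.

## 1 Introduction

Each layer of a GNN passes messages along every edge, so deep networks are expensive on dense graphs. A common remedy is to replace the Laplacian $L$ by a sparse $\widetilde L$ with

$$(1-\varepsilon)L\preceq\widetilde L\preceq(1+\varepsilon)L,\qquad 0<\varepsilon<1. \tag{1}$$

Sampling $O(n\varepsilon^{-2}\log n)$ edges by effective resistance achieves this (Spielman and Srivastava, 2011).

Krishnagopal (2026) showed that (1) controls the embeddings of polynomial-filter GNNs, and with them Gram matrices, distances and class statistics. That analysis adds up the errors made in separate layers and measures the result in aggregate. It therefore says little about a particular node or a small class, and nodewise deviations are listed there as future work.

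We ask: *can one sparse graph preserve the embedding of every node, with an error that does not accumulate with depth?* We show that it can. Averaging over neighbors creates error only where the signal varies, and the same averaging uses up that variation. Our proof makes this balance local.

**Contributions.**

- Our main result, Theorem 4, bounds an exponential moment of the nodewise error. The edge count is independent of width and of the edge weights, and is logarithmic in depth.
- Theorem 3 removes the sum over layers from the Frobenius bound, for low-pass filters and every spectral sparsifier.
- Proposition 1 shows that the edge count is nearly optimal and that (1) alone does not imply the nodewise bound.

The table compares guarantees for the scaled Laplacian and the filter used in the experiments of Krishnagopal (2026). Feature rows and weight matrices have norm one, activations are ReLU, and $\varepsilon\le1/2$. The sample has $O(n\varepsilon^{-2}\log(nK))$ edges.

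| Error in | Krishnagopal (2026) | This paper |
|---|---|---|
| embedding matrix (Frobenius) | $O(K\sqrt n\,\varepsilon)$ | $O(\sqrt n\,\varepsilon)$ |
| any one embedding | $O(K\sqrt n\,\varepsilon)$ | $\varepsilon\log(5n)$ |
| any Gram entry | $O(Kn\varepsilon)$ | $2\varepsilon\log(5n)$ |
| mean of a class of size $n_c$ | $O(K\sqrt{n/n_c}\,\varepsilon)$ | $\varepsilon\log(5n/n_c)$ |

**Relation to prior work.** Besides Krishnagopal (2026), four lines of work are relevant. First, Srinivasa et al. (2020) bound the Frobenius error of one sparsified layer. Multilayer stability bounds for deterministic or random graph perturbations pay for each layer separately (Gama et al., 2020; Gao et al., 2021; Gany et al., 2026).

Second, Sato et al. (2022) prove per-node guarantees for neighbor sampling at fixed depth, by induction over layers. In our setting, adding one-step errors in that way costs a factor $T^2$ in the number of edges.

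Third, singular value approximation is preserved under matrix products with no loss in their length (Ahmadinejad et al., 2023), and such sparsifiers are now available at optimal size (Anand, 2026). These are $\ell_2$ guarantees for linear maps. Our Theorems 1 and 3 adapt that idea to nonlinear networks. We know of no earlier nodewise analogue, even for powers of a random walk.

Fourth, we use several existing tools. The degree-preserving sampler is a variant of short-cycle sparsification (Chu et al., 2018), which Sachdeva et al. (2024) analyzed through effective resistances. Testing against a backward heat flow and tracking its entropy are familiar devices for parabolic equations (Nash, 1958; Evans, 2010). The new ingredients are the potential (5), the bilinear estimate (9), and the fact that ordinary effective resistances control that estimate (Lemma 1).

## 2 Preliminaries and Main Results

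### 2.1 Setup and Notation

Let $V$ be a set of $n\ge2$ nodes, and let $\varepsilon,\delta\in(0,1)$. We write $|\cdot|$ for the Euclidean norm, $h_u$ for row $u$ of $H$, and $\|H\|_{2,\infty}=\max_u|h_u|$. The network is

$$H^{(0)}=X,\qquad H^{(k+1)}=\sigma_k\big(p_k(L)H^{(k)}W_k\big),\qquad Z=H^{(K)}. \tag{2}$$

Each $p_k$ is a real polynomial. The activation $\sigma_k$ acts on each row by an $\ell_k$-Lipschitz map, which may depend on the row. This includes entrywise activations and biases. We take $X,W_k,p_k,\ell_k$ to be nonzero and put $T=1+\sum_k\deg p_k$. Substituting $\widetilde L$ for $L$ defines $\widetilde H^{(k)}$ and $\widetilde Z$.

Given filter gains $M_k>0$ and a norm $\|\cdot\|_\star$, the *forward bounds* are

$$B_0=\|X\|_\star,\qquad B_{k+1}=\ell_k\|W_k\|_2M_kB_k+\|\sigma_k(0)\|_\star , \tag{3}$$

where $0$ is the zero matrix. These are the usual a priori bounds on the hidden states. We work in one of two settings.

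**(A1) Spectral setting.** The matrices $L,\widetilde L$ are symmetric positive semidefinite, have operator norm at most $b$, and satisfy (1). This is the setting of Krishnagopal (2026).

**(A2) Random-walk setting.** The weight matrix $A$ is symmetric and nonnegative, with loops allowed and row sums $m_u>0$. Put

$$P=\operatorname{diag}(m)^{-1}A,\qquad L=I-P,\qquad \pi_u=m_u\Big/\sum_v m_v .$$

We call $A$ *lazy* if $A_{uu}\ge m_u/2$ for all $u$. The matrices $\widetilde P,\widetilde L$ are defined likewise from a symmetric $\widetilde A$ with the same row sums. It is drawn by one of two samplers with parameter $\rho\ge1$.

- The *resistance sampler* applies to lazy $A$. It keeps each non-loop edge $e$ independently with probability $\min\{1,\rho A_eR_e\}$, where $R_e$ is the effective resistance. It divides each kept weight by this probability and adjusts the loops to restore the row sums. At most $\rho n$ non-loop edges remain in expectation.
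- The *cycle sampler* applies to every $A$ and is specified in Appendix A.3. It runs in polynomial time, leaves the loops unchanged, and returns a reweighted subgraph with $O(\rho n\log^4n)$ edges.

Neither sampler sees the features or the network.

For example, let $L_G$ be the combinatorial Laplacian of any weighted graph. Then $A=2\|L_G\|_2I-L_G$ is lazy, $\pi$ is uniform, and $L=L_G/(2\|L_G\|_2)$. Here the resistance sampler is ordinary effective-resistance sparsification of the scaled Laplacian.

### 2.2 Propagation Stability

In each setting we exhibit a quantity that combines signal and error and does not increase under propagation. For $p(x)=\sum_ra_rx^r$, let $C_p=\sum_r r|a_r|b^r$.

**Theorem 1 (Energy monotonicity).** *Assume (A1). Let $M,S>0$ satisfy*

$$p(x)^2\le M^2-\frac{MC_p}{S}\cdot\frac xb\qquad(0\le x\le b), \tag{4}$$

*and put $\kappa=S\varepsilon/\sqrt{1-\varepsilon}$. Then for all $H,\widetilde H$,*

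$$\|p(\widetilde L)\widetilde H-p(L)H\|_F^2+\kappa^2\|p(L)H\|_F^2\le M^2\big(\|\widetilde H-H\|_F^2+\kappa^2\|H\|_F^2\big).$$

To control individual nodes we use a soft maximum. With $\eta=\varepsilon/16$, define

$$\Phi(H,\widetilde H)=\log\sum_u\pi_u\exp\Big(|h_u|^2+\tfrac12\sqrt{1+|\widetilde h_u-h_u|^2/\eta^2}\Big). \tag{5}$$

**Theorem 2 (Nodewise monotonicity).** *There is an absolute constant $C_0$ with the following property. Assume (A2) with $\rho\ge C_0\varepsilon^{-2}\log(n/\delta)$, and fix $H$ with $\|H\|_{2,\infty}\le1$. With probability at least $1-\delta$, the matrix $\widetilde A$ is nonnegative and*

$$\Phi(PH,\widetilde P\widetilde H)\le\Phi(H,\widetilde H)\qquad\text{for every }\widetilde H .$$

Because $\widetilde H$ may depend on the sample, one sparse graph can be reused in all layers. The proofs are in Appendices A.2 and A.3.

### 2.3 Representation Stability

Both quantities are convex, and neither increases under a rowwise contraction fixing the origin. They therefore control the entire network.

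**Theorem 3 (Aggregate representation stability).** *Assume (A1), and choose $M_k$ and $S$ in either of the following ways:*

*(a) each triple $(p_k,M_k,S)$ satisfies (4);*

*(b) $S=1$ and $M_k=\sum_r|c_{k,r}|$, where $p_k(x)=\sum_rc_{k,r}(1-x/b)^r$.*

*Define $B_K$ by (3) in the Frobenius norm. Then*

$$\|Z-\widetilde Z\|_F\le \frac{S\varepsilon}{\sqrt{1-\varepsilon}}\,B_K .$$

To compare, suppose $\sigma_k(0)=0$, and let $\bar B_K$ be the forward bound for the gains $\bar M_k=\max_{[0,b]}|p_k|$. The recursion behind Theorem 2 of Krishnagopal (2026) gives $\varepsilon\bar B_K\sum_kC_{p_k}/\bar M_k$. Take $S$ equal to this sum and $M_k=\bar M_k+C_{p_k}/S$. Then (4) holds and $B_K\le e\bar B_K$. So (a) recovers the earlier bound for all filters, up to the factor $e/\sqrt{1-\varepsilon}$.

Now call $p$ *low-pass* if $|p(x)|<|p(0)|$ on $(0,b]$ and $p'(0)\neq0$. Then $(p(0)^2-p(x)^2)/x$ extends to a positive continuous function on $[0,b]$. Hence (4) holds with $M=|p(0)|$ and some $S(p)$. For such filters we may take $M_k=\bar M_k$ and $S=\max_kS(p_k)$, so the sum over layers becomes a maximum.

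**Theorem 4 (Nodewise representation stability).** *Assume (A2) with $\rho\ge C_0\varepsilon^{-2}\log(nT/\delta)$. Fix the input and the network independently of the sample. Write $p_k(x)=\sum_rc_{k,r}(1-x)^r$, put $M_k=\sum_r|c_{k,r}|$, and define $B=B_K$ by (3) in the norm $\|\cdot\|_{2,\infty}$. With probability at least $1-\delta$, all rows of $Z$ and $\widetilde Z$ have norm at most $B$, and*

$$\sum_u\pi_u\exp\left(\frac{|z_u-\widetilde z_u|}{\varepsilon B}\right)\le5. \tag{6}$$

*In particular, every node satisfies*

$$|z_u-\widetilde z_u|\le\varepsilon B\log(5/\pi_u). \tag{7}$$

By (6), the nodes with error above $t\varepsilon B$ have $\pi$-measure at most $5e^{-t}$. The theorem applies, for instance, to any network trained on the dense graph. If $T$ is polynomial in $n$, the resistance sampler needs only the usual $O(n\varepsilon^{-2}\log n)$ edges.

The standard GCN (Kipf and Welling, 2017) propagates with $\operatorname{diag}(m)^{-1/2}A\operatorname{diag}(m)^{-1/2}$, where $A$ includes unit loops. Dividing row $u$ of each hidden state by $\sqrt{m_u}$ gives (2) with $p_k(x)=1-x$ and activations $h\mapsto m_u^{-1/2}\sigma_k(m_u^{1/2}h)$. The cycle sampler preserves degrees and loops, so the sparse network is exactly the GCN of the sparse graph. For ReLU and $\|W_k\|_2\le1$, its embeddings satisfy

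$$|z_u-\widetilde z_u|\le\varepsilon\log(5/\pi_u)\,\max_v\sqrt{m_u/m_v}\,|x_v| .$$

Theorems 3 and 4 are proved in Appendix A.4.

### 2.4 Representation Geometry

The next two statements hold on the event of Theorem 4 and are proved in Appendix A.5.

**Corollary 1 (Distances and Gram entries).** *For all $u,v$, with $\varepsilon_{uv}=\varepsilon\log\frac{25}{\pi_u\pi_v}$,*

$$\big||z_u-z_v|-|\widetilde z_u-\widetilde z_v|\big|\le\varepsilon_{uv}B,\qquad |\langle z_u,z_v\rangle-\langle\widetilde z_u,\widetilde z_v\rangle|\le\varepsilon_{uv}B^2 .$$

For a nonempty class $V_c\subseteq V$, let $\mu_c,\Sigma_c$ be the mean and covariance of $z_u$ under $\pi$ conditioned on $V_c$. Define $\widetilde\mu_c,\widetilde\Sigma_c$ from $\widetilde Z$. When $\pi$ is uniform, these are the empirical class statistics.

**Corollary 2 (Class statistics).** *For all classes simultaneously,*

$$|\mu_c-\widetilde\mu_c|\le\varepsilon B\log\frac5{\pi(V_c)},\qquad\|\Sigma_c-\widetilde\Sigma_c\|_2\le4\varepsilon B^2\log\frac5{\pi(V_c)} .$$

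## 3 Examples and Lower Bounds

The synthetic experiments of Krishnagopal (2026) use $\bar L=L_G/\|L_G\|_2$ and the filter

$$I-0.6\bar L+0.15\bar L^2=0.4\,I+0.6\,(I-\bar L/2)^2 .$$

The coefficients on the right are positive and sum to one. Thus $M_k=1$ in Theorem 3(b) with $b=2$, and also in Theorem 4 with $L=\bar L/2$. This gives the table in Section 1.

The following examples use identity weights and activations. Let $A_\circ=\frac12I+\frac1{2n}\mathbf 1\mathbf 1^\top$ be the lazy complete graph.

**Proposition 1 (Sharpness).**

*(a) There are instances of Theorem 3 with $S=B_K=1$ and error $\varepsilon$. For the high-pass filters $p_k(x)=x/b$, the error can equal $1-(1-\varepsilon)^K$ although $\bar B_K=1$.*

*(b) For odd $n\ge5$, some reweighting of $A_\circ$ satisfies (1) with $\varepsilon=2/\sqrt n$, yet $\|(\widetilde P-P)x\|_\infty\ge2/5$ for some $x$ with $\|x\|_\infty=1$.*

*(c) Let $A=A_\circ$, $X=I$, $Z=PX$ and $n^{-1/2}\le\varepsilon\le1/24$. Every nonnegative $\widetilde A$ with the same row sums that satisfies (6) has $\Omega(n/\varepsilon^2)$ edges.*

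*(d) Let $A=A_\circ$, and let $\widetilde A$ be nonnegative with the same row sums. If some node has at most $n/2-1$ neighbors in $\widetilde A$, then $\|(\widetilde P-P)x\|_\infty\ge1/4$ for some $x\in\{0,1\}^n$.*

By (a), Theorem 3 has the best leading constant, and some filters do accumulate error. By (b), a factor $\sqrt n$ is unavoidable in any nodewise bound that uses only (1). By (d), Theorem 4 cannot hold for all inputs at once. The proof is in Appendix A.6.

## 4 Conclusion

Effective-resistance sampling preserves more than its spectral guarantee implies. For a fixed network it preserves each node's embedding, and depth enters the edge count only through a logarithm.

**Limitations.** Errors are measured against the forward bound, which contains the product of the weight norms. In Theorem 4, the gain $\sum_r|c_{k,r}|$ can be much larger than the spectral norm of a filter whose coefficients have mixed signs. That theorem does not cover weights trained on the sampled graph, and we do not treat training dynamics or attention. We do not know whether the logarithms in (7) and in the edge counts are optimal.

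**Broader impact.** Corollary 2 limits how much worse the guarantee is for a small group of nodes than for a large one. It says nothing about biases already present in the dense model.

## References

A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford and S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. *FOCS*, 2023. arXiv:2301.13541.

E. Anand. Optimal-size directed singular-value sparsifiers in nearly linear time. arXiv:2611.14342, 2026.

T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. *FOCS*, 2018.

L. C. Evans. Adjoint and compensated compactness methods for Hamilton–Jacobi PDE. *Arch. Ration. Mech. Anal.* 197, 2010.

F. Gama, J. Bruna and A. Ribeiro. Stability properties of graph neural networks. *IEEE Trans. Signal Process.* 68, 2020.

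A. Gany, P. Landrier, B. Cautis, L. V. S. Lakshmanan and S. Maniu. On the informativeness of structural stability bounds for GNNs: GINs versus GATs. arXiv:2611.25603, 2026.

Z. Gao, E. Isufi and A. Ribeiro. Stability of graph convolutional neural networks to stochastic perturbations. arXiv:2106.10526, 2021.

T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.

S. Krishnagopal. Spectral graph sparsification preserves representation geometry in graph neural networks. arXiv:2605.01136, 2026.

J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 1958.

S. Sachdeva, A. Thudi and Y. Zhao. Better sparsifiers for directed Eulerian graphs. *ICALP*, 2024.

R. Sato, M. Yamada and H. Kashima. Constant time graph neural networks. *ACM Trans. Knowl. Discov. Data* 16(5), 2022.

D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.* 40, 2011.

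R. Srinivasa, C. Xiao, L. Glass, J. Romberg and J. Sun. Fast graph attention networks using effective resistance based graph sparsification. arXiv:2006.08796, 2020.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

## Appendix A: Proofs

### A.1 Auxiliary bounds

Consider finitely many arcs $e=(s,t)$ with weights $a_e>0$. Let $R$ be the effective resistance when each arc is viewed as an undirected conductance. We use three standard facts:

- $R$ is a metric on each component.
- $\sum_ea_eR_e$ is at most the number of vertices.
- $|f_s-f_t|^2\le R(s,t)\,\mathcal E(f)$ for scalar- or vector-valued $f$, where $\mathcal E(f)=\sum_{e=(s,t)}a_e|f_s-f_t|^2$.

Assign to each vertex a point $y_s\in\mathbb R^d$ with $|y_s|\le1$. For scalar- or vector-valued $\psi$, define

$$q_{st}(\psi)=|\psi_s-\psi_t|^2+|\psi_s|^2|y_s-y_t|^2,\qquad Q(\psi)=\sum_ea_eq_e(\psi). \tag{8}$$

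These forms are sums over the coordinates of $\psi$. Linear inequalities between them therefore pass from scalar to vector arguments.

**Lemma 1 (Resistance bound).** *For any $s,t$ in one component, $q_{st}(\psi)\le7R(s,t)\,Q(\psi)$.*

*Proof.* Put $f_s=\psi_s\otimes y_s$. For every pair of vertices,

$$f_s-f_t=\psi_s\otimes(y_s-y_t)+(\psi_s-\psi_t)\otimes y_t .$$

Applied to the arcs, this gives $\mathcal E(f)\le2Q(\psi)$. Also $\mathcal E(\psi)\le Q(\psi)$, so $|\psi_s-\psi_t|^2\le R(s,t)Q(\psi)$. Applied to the given pair, the identity yields

$$|\psi_s||y_s-y_t|\le|f_s-f_t|+|\psi_s-\psi_t|\le(\sqrt2+1)\sqrt{R(s,t)Q(\psi)} .$$

Finally, $1+(\sqrt2+1)^2<7$. ∎

**Lemma 2 (Tropp, 2012, Theorems 1.5 and 1.6).** *Let $Y_j$ be independent centered $d_1\times d_2$ random matrices with $\|Y_j\|_2\le r$. Suppose that $\sum_j\mathbb EY_jY_j^\top$ and $\sum_j\mathbb EY_j^\top Y_j$ have norm at most $v$. Then*

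$$\Pr\Big[\Big\|\sum_jY_j\Big\|_2\ge t\Big]\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+rt/3}\Big).$$

*If each $Y_j$ is a fixed matrix times a uniform sign, the term $rt/3$ may be omitted.*

We apply this lemma to bilinear forms $\beta(\varphi,\psi)$ that vanish when either argument is $Q$-null. We identify such a form with its matrix in $Q$-orthonormal bases of the quotient spaces. Its norm is then the least $c$ with $|\beta(\varphi,\psi)|\le c\sqrt{Q(\varphi)Q(\psi)}$. If a quadratic form $Q'$ on these quotients satisfies

$$\beta(\varphi,\psi)^2\le \min\{Q'(\varphi)Q(\psi),\,Q(\varphi)Q'(\psi)\},$$

then maximizing over one argument at a time gives $\beta\beta^\top\preceq Q'$ and $\beta^\top\beta\preceq Q'$.

**Lemma 3 (Invariant sets).** *Let $\mathcal K$ be a collection of pairs of $n$-row matrices of equal width. Suppose that:*

1. *in each width, $\mathcal K$ is convex and closed under negation;*
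2. *$(Y,Y)\in\mathcal K$ whenever $\|Y\|_\star\le1$;*
3. *$\mathcal K$ is preserved when the same rowwise 1-Lipschitz map fixing $0$ is applied to both matrices;*
4. *if $(H^{(k)},\widetilde H^{(k)})/B_k\in\mathcal K$, then $(p_k(L)H^{(k)},p_k(\widetilde L)\widetilde H^{(k)})/(M_kB_k)\in\mathcal K$.*

*Then $(Z,\widetilde Z)/B_K\in\mathcal K$.*

*Proof.* We show by induction that $(H^{(k)},\widetilde H^{(k)})/B_k\in\mathcal K$. Property 2 gives the case $k=0$. Put $O=\sigma_k(0)$ and $\Lambda=\ell_k\|W_k\|_2M_kB_k$. The map

$$Y\mapsto\big(\sigma_k(M_kB_kYW_k)-O\big)/\Lambda$$

is rowwise 1-Lipschitz and fixes $0$. By properties 4 and 3, $(H^{(k+1)}-O,\widetilde H^{(k+1)}-O)/\Lambda\in\mathcal K$. If $O=0$, the step is complete. Otherwise, average this pair with $(O,O)/\|O\|_\star$, using the weights $\Lambda/B_{k+1}$ and $\|O\|_\star/B_{k+1}$. ∎

### A.2 Proof of Theorem 1

Write $|x|_L^2=x^\top Lx$ and $\varepsilon'=\varepsilon/\sqrt{1-\varepsilon}$. By (1), $\widetilde L-L=L^{1/2}EL^{1/2}$ for some $E$ with $\|E\|_2\le\varepsilon$. Hence

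$$|x^\top(\widetilde L-L)z|\le\varepsilon|x|_L|z|_L\le\varepsilon'|x|_{\widetilde L}|z|_L .$$

Apply this to each term of $\widetilde L^r-L^r=\sum_{j<r}\widetilde L^j(\widetilde L-L)L^{r-1-j}$. Since $|L^jz|_L\le b^j|z|_L$, and likewise for $\widetilde L$,

$$|x^\top(p(\widetilde L)-p(L))z|\le\varepsilon'(C_p/b)\,|x|_{\widetilde L}|z|_L .$$

Put $U=p(L)/M$ and $D=(I-U^2)^{1/2}$, and define $\widetilde U,\widetilde D$ from $\widetilde L$. By (4), $D^2\succeq\frac{C_p}{MSb}L$ and $\widetilde D^2\succeq\frac{C_p}{MSb}\widetilde L$. Therefore

$$|x^\top(\widetilde U-U)z|\le\kappa|\widetilde Dx||Dz| .$$

Let $\Delta=\widetilde H-H$ and $\|Y\|_F=1$. We have $\|\widetilde UY\|_F^2+\|\widetilde DY\|_F^2=1$. Summing over columns and applying Cauchy–Schwarz gives

$$\begin{aligned}\langle Y,\widetilde U\widetilde H-UH\rangle&\le\|\widetilde UY\|_F\|\Delta\|_F+\kappa\|\widetilde DY\|_F\|DH\|_F\\&\le\big(\|\Delta\|_F^2+\kappa^2\|DH\|_F^2\big)^{1/2}.\end{aligned}$$

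Maximize over $Y$ and substitute $\|DH\|_F^2=\|H\|_F^2-\|UH\|_F^2$. ∎

### A.3 Proof of Theorem 2

Fix $H\in\mathbb R^{n\times d}$ with $\|H\|_{2,\infty}\le1$. Let $V'$ be a copy of $V$. The *double cover* of a symmetric nonnegative matrix $a$ has vertex set $V\sqcup V'$ and an arc $(u,v')$ of weight $a_{uv}$ whenever $a_{uv}>0$. Place the input of the propagation step on $V'$ and its dense output on $V$:

$$y_{v'}=h_v,\qquad y_u=(PH)_u .$$

Let $Q_a$ be the form (8) on the double cover of $a$ with these points. The points do not depend on $a$.

Put $\xi=(\widetilde A-A)H$. Call $\widetilde A$ *compatible with $H$* if it is nonnegative and

$$\Big|\sum_{u\in V}\varphi_u\langle\psi_u,\xi_u\rangle\Big|\le\eta\sqrt{Q_{\widetilde A}(\varphi)\,Q_{\widetilde A}(\psi)} \tag{9}$$

for all $\varphi:V\sqcup V'\to\mathbb R$ and $\psi:V\sqcup V'\to\mathbb R^d$. Theorem 2 follows from the next three lemmas.

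**Lemma 4 (Compatibility implies monotonicity).** *If $\widetilde A$ is compatible with $H$, then $\Phi(PH,\widetilde P\widetilde H)\le\Phi(H,\widetilde H)$ for every $\widetilde H$.*

*Proof.* Both sides of (9) scale linearly with the weights, so we may assume $m=\pi$. In this proof, $\mathbb E$ averages over pairs $(u,v)$ with law $\widetilde A$. Both marginals equal $\pi$. Define

$$\Delta_{v'}=\widetilde h_v-h_v,\qquad\Delta_u=(\widetilde P\widetilde H-PH)_u .$$

Since $A$ and $\widetilde A$ have the same row sums,

$$\sum_v\widetilde A_{uv}(y_{v'}-y_u)=\xi_u,\qquad\sum_v\widetilde A_{uv}(\Delta_{v'}-\Delta_u)=-\xi_u. \tag{10}$$

Let $\omega(x)=\sqrt{\eta^2+|x|^2}$, and put $F=|y|^2+\omega(\Delta)/(2\eta)$ on $V\sqcup V'$.

*Step 1: entropy.* Define positive weights

$$g_u=e^{F_u}\Big/\sum_{w\in V}\pi_we^{F_w},\qquad g_{v'}=\mathbb E[g_u\mid v].$$

Then $\mathbb Eg_u=\mathbb Eg_{v'}=1$ and $\Phi(PH,\widetilde P\widetilde H)=\mathbb E\,g_u(F_u-\log g_u)$. By Jensen's inequality,

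$$\Phi(H,\widetilde H)\ge\mathbb E\,g_{v'}(F_{v'}-\log g_{v'})=\mathbb E\,g_u(F_{v'}-\log g_{v'}).$$

The inequality $\log t\ge2(1-t^{-1/2})$ gives

$$\mathbb E\,g_u\log(g_u/g_{v'})\ge2-2\,\mathbb E\sqrt{g_ug_{v'}}=\mathbb E(\sqrt{g_u}-\sqrt{g_{v'}})^2=:\mathcal I .$$

Consequently,

$$\Phi(PH,\widetilde P\widetilde H)-\Phi(H,\widetilde H)\le\mathbb E\,g_u(F_u-F_{v'})-\mathcal I. \tag{11}$$

*Step 2: the sampling error.* For $f:V\sqcup V'\to\mathbb R^d$ with $|f|\le1$, put

$$\mathcal D(f)=\mathbb E\,g_u|f_u-f_{v'}|^2,\qquad J=\mathcal I+\mathcal D(y).$$

Take $\varphi=\sqrt g$ and $\psi=\sqrt g\,f$. Then $Q_{\widetilde A}(\varphi)=J$. Since $|\psi_u-\psi_{v'}|\le\varphi_u|f_u-f_{v'}|+|\varphi_u-\varphi_{v'}|$,

$$Q_{\widetilde A}(\psi)\le2\mathcal D(f)+2\mathcal I+\mathcal D(y)\le2(\mathcal D(f)+J).$$

Thus (9) implies

$$\Big|\sum_ug_u\langle f_u,\xi_u\rangle\Big|\le\eta\sqrt{2J(\mathcal D(f)+J)}\le\frac\eta2\big(3J+\mathcal D(f)\big). \tag{12}$$

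*Step 3: the signal term.* Expand $|y_{v'}|^2$ around $y_u$. By (10), and by (12) with $f=y$,

$$\mathbb E\,g_u(|y_u|^2-|y_{v'}|^2)=-\mathcal D(y)-2\sum_ug_u\langle y_u,\xi_u\rangle\le-\mathcal D(y)+4\eta J. \tag{13}$$

*Step 4: the error term.* The vector $\nu(x)=(\eta,x)/\omega(x)$ has norm one, and its last $d$ coordinates form $\nabla\omega(x)$. Direct calculation gives

$$\omega(x)+\langle\nabla\omega(x),z-x\rangle=\omega(z)\langle\nu(x),\nu(z)\rangle .$$

Hence

$$\omega(z)-\omega(x)-\langle\nabla\omega(x),z-x\rangle=\frac{\omega(z)}2|\nu(x)-\nu(z)|^2\ge\frac\eta2|\nabla\omega(x)-\nabla\omega(z)|^2 .$$

Use this with $x=\Delta_u$ and $z=\Delta_{v'}$, and put $f=\nabla\omega(\Delta)$. By (10) and (12),

$$\mathbb E\,g_u\big(\omega(\Delta_u)-\omega(\Delta_{v'})\big)\le\sum_ug_u\langle f_u,\xi_u\rangle-\frac\eta2\mathcal D(f)\le\frac32\eta J. \tag{14}$$

By (13) and (14), the right side of (11) is at most $(-1+4\eta+\frac34)J$. This is nonpositive because $\eta\le1/16$. ∎

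When proving (9) we may assume $d\le n$. Indeed, projecting $\psi$ onto the span of the rows of $H$ leaves the left side unchanged and does not increase the right side.

**Lemma 5 (Resistance sampler).** *Let $A$ be lazy and $\rho\ge C_0\varepsilon^{-2}\log(n/\delta)$. The resistance sampler returns a matrix compatible with $H$ with probability at least $1-\delta$.*

*Proof.* We first work on $V$ itself, with points $h_u$ and both orientations of each non-loop edge as arcs. For $e=\{u,v\}$, write $q_e=q_{uv}+q_{vu}$, and set

$$Q=\sum_eA_eq_e,\qquad\widetilde Q=\sum_e\widetilde A_eq_e .$$

Using both orientations halves all resistances, so Lemma 1 gives $q_e\le7R_eQ$.

Let $\beta_e$ be fixed bilinear forms with $\beta_e(\varphi,\psi)^2\le q_e(\varphi)q_e(\psi)$. Then $\|\beta_e\|_2\le7R_e$, and both $\beta_e\beta_e^\top$ and $\beta_e^\top\beta_e$ are at most $7R_eq_e$. The centered variables $\widetilde A_e-A_e$ satisfy

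$$|\widetilde A_e-A_e|\le\frac1{\rho R_e},\qquad\mathbb E(\widetilde A_e-A_e)^2\le\frac{A_e}{\rho R_e}.$$

Apply Lemma 2 with $r=v=7/\rho$ and $d_1+d_2\le n+n^2$. If $C_0$ is large, then with probability at least $1-\delta/3$,

$$\Big|\sum_e(\widetilde A_e-A_e)\beta_e(\varphi,\psi)\Big|\le\frac\eta8\sqrt{Q(\varphi)Q(\psi)}\qquad\text{for all }\varphi,\psi. \tag{15}$$

We use (15) three times.

First, take $\beta_e=\langle\varphi_u\psi_u-\varphi_v\psi_v,h_v-h_u\rangle$. This choice is admissible because

$$|\beta_e|\le|\varphi_u-\varphi_v|\,|\psi_u||h_u-h_v|+|\varphi_v||h_u-h_v|\,|\psi_u-\psi_v|\le\sqrt{q_{vu}(\varphi)q_{uv}(\psi)} .$$

Since $\xi_u=\sum_{v\ne u}(\widetilde A_{uv}-A_{uv})(h_v-h_u)$, the left sides of (15) and (9) coincide.

Second, take for $\beta_e$ the polarization of $q_e$ on scalar functions. This gives $Q\le2\widetilde Q$.

Third, repeat the second choice with $H$ replaced by $0$, and test on the indicator of $u$. By laziness, the sampled degree $\widetilde d_u=\sum_{v\ne u}\widetilde A_{uv}$ satisfies $\widetilde d_u\le\frac32\sum_{v\neq u}A_{uv}\le\frac34m_u$. Hence $\widetilde A_{uu}\ge\widetilde d_u/3\ge0$.

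It remains to pass to the double cover. For $\psi$ on $V\sqcup V'$,

$$|\psi_u-\psi_v|^2\le4|\psi_u-\psi_{v'}|^2+\tfrac43|\psi_v-\psi_{v'}|^2,$$

$$|h_u-h_v|^2\le4|y_u-y_{v'}|^2+\tfrac43|y_u-y_{u'}|^2 .$$

Multiply the second inequality by $|\psi_u|^2$, and sum both with weights $\widetilde A_{uv}$ over ordered pairs $u\ne v$. Since $\frac43\widetilde d_u\le4\widetilde A_{uu}$, we obtain $\widetilde Q(\psi|_V)\le4Q_{\widetilde A}(\psi)$. Thus $Q(\psi|_V)\le8Q_{\widetilde A}(\psi)$, and likewise for $\varphi$. The first application of (15) now gives (9). ∎

**The cycle sampler.** Put $\lambda=2\lceil\log_2n\rceil$. Any simple graph on $V$ with at least $2n$ edges has a cycle of length at most $\lambda$. To see this, repeatedly delete vertices of degree at most two, which leaves a nonempty subgraph of minimum degree at least three. Without a short cycle, breadth-first search to depth $\lambda/2$ in this subgraph would reach more than $n$ vertices.

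Start with $a=A$. While the number $s$ of non-loop edges exceeds $s_*=\rho n\lambda^4$, perform the following round.

1. Put $\tau=2n/s$, and let $R$ be resistance in the double cover of $a$. We have $R(u,v')=R(v,u')$ and $\sum_{u,v}a_{uv}R(u,v')\le2n$. So at least $s/2$ edges satisfy $a_{uv}R(u,v')\le\tau$. Greedily choose a bipartite subgraph containing at least half of these edges and no others.
2. Extract edge-disjoint cycles of length at most $\lambda$ from this subgraph until fewer than $2n$ edges remain. Since $s\ge16\max\{n,\lambda\}$, this gives at least $s/(8\lambda)$ even cycles. Group them into at least $s/(32\lambda)$ disjoint pairs.
3. For each cycle $\mathcal C$, let $x_{\mathcal C}$ be its smallest weight. Let $D_{\mathcal C}$ be the symmetric matrix whose entries alternate between $x_{\mathcal C}$ and $-x_{\mathcal C}$ along $\mathcal C$, with the negative sign on a chosen lightest edge.
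4. For each pair $(\mathcal C,\mathcal C')$, add $\zeta(D_{\mathcal C}-D_{\mathcal C'})$ to $a$, where $\zeta$ is an independent uniform sign.

Return the final matrix as $\widetilde A$. Each round preserves nonnegativity, row sums and loops. Every pair loses an edge whichever sign is drawn, so at most $(1-\frac1{32\lambda})s$ edges survive the round.

**Lemma 6 (Cycle sampler).** *Let $\rho\ge C_0\varepsilon^{-2}\log(n/\delta)$. For every $A$, the cycle sampler returns a matrix compatible with $H$ with probability at least $1-\delta$.*

*Proof.* Condition on the matrix $a$ at the start of a round. We bound the changes during that round in $Q_a$ and in

$$\Xi_a(\varphi,\psi)=\sum_u\varphi_u\langle\psi_u,(aH)_u\rangle .$$

*One cycle.* An even cycle $\mathcal C$ lifts to two cycles of the same length in the double cover. Write one of them as $u_1,v_1',\dots,u_k,v_k'$, with cyclic indices. Abbreviate $\varphi_i=\varphi_{u_i}$, $\psi_i=\psi_{u_i}$ and $h_i=y_{v_i'}$. Its contribution to $\Xi_{D_{\mathcal C}}$ is $\pm x_{\mathcal C}\,t$, where

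$$t=\sum_i\varphi_i\langle\psi_i,h_i-h_{i-1}\rangle .$$

Summation by parts gives two expressions for $t$:

$$t=\sum_i\varphi_i\langle\psi_i-\psi_1,h_i-h_{i-1}\rangle+\sum_i(\varphi_i-\varphi_{i+1})\langle\psi_1,h_i-y_{u_1}\rangle, \tag{16}$$

$$t=\sum_i(\varphi_i-\varphi_1)\langle\psi_i,h_i-h_{i-1}\rangle+\sum_i\varphi_1\langle\psi_i-\psi_{i+1},h_i-y_{u_1}\rangle. \tag{17}$$

Every arc of the lifted cycle has effective resistance at most $\tau/x_{\mathcal C}$. Any two of its vertices are therefore within resistance $\lambda\tau/x_{\mathcal C}$. By Lemma 1, both $|\psi_i-\psi_1|$ and $|\psi_1||h_i-y_{u_1}|$ are at most $\sqrt{7\lambda\tau Q_a(\psi)/x_{\mathcal C}}$.

Let $q^\circ$ be the sum of $q_e$ over the arcs of the lifted cycle. The triangle and Cauchy–Schwarz inequalities give

$$\begin{aligned}\sum_i\big(|\varphi_i||h_i-h_{i-1}|+|\varphi_i-\varphi_{i+1}|\big)&\le\sum_{(u,v')}\big(|\varphi_u||y_u-y_{v'}|+|\varphi_u-\varphi_{v'}|\big)\\&\le\sqrt{2\lambda q^\circ(\varphi)},\end{aligned}$$

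where the middle sum runs over those arcs. So (16) yields

$$(x_{\mathcal C}t)^2\le14\lambda^2\tau\,x_{\mathcal C}q^\circ(\varphi)\,Q_a(\psi).$$

The same argument applied to (17) gives this bound with $\varphi$ and $\psi$ interchanged on the right.

*One round.* For pair $j$, let $Q_j$ be the sum of $x_{\mathcal C}q^\circ$ over its four lifted cycles. Edge-disjointness gives $\sum_jQ_j\le Q_a$. The change in $\Xi_a$ is $\sum_j\zeta_j\beta_j$, where Cauchy–Schwarz over the four cycles gives

$$\beta_j(\varphi,\psi)^2\le56\lambda^2\tau\min\{Q_j(\varphi)Q_a(\psi),\,Q_a(\varphi)Q_j(\psi)\}. \tag{18}$$

The change in the polarization of $Q_a$ on scalar functions is $\sum_j\zeta_j\beta_j'$, with $\beta'_j(\varphi,\psi)^2\le Q_j(\varphi)Q_j(\psi)$. Lemma 1, applied to at most $4\lambda$ arcs, gives $Q_j\le28\lambda\tau Q_a$. So $\beta_j'$ also satisfies (18).

Apply the signed case of Lemma 2 to both sums, with $v=112\lambda^2n/s$ and $d_1+d_2\le4n^2$. With conditional probability at least $1-\delta/n^2$, both changes have norm, relative to $Q_a$, at most

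$$\theta(s)=\sqrt{224\lambda^2(n/s)\log(8n^4/\delta)} .$$

*All rounds.* There are fewer than $n^2$ rounds, so these bounds hold throughout with probability at least $1-\delta$. The edge counts exceed $s_*$ and decrease geometrically. For large $C_0$,

$$\sum_{\text{rounds}}\theta(s)\le\theta(s_*)\sum_{i\ge0}\Big(1-\frac1{32\lambda}\Big)^{i/2}\le64\sqrt{\frac{224\log(8n^4/\delta)}{\rho}}\le\frac\eta2 .$$

In particular $\prod(1-\theta(s))\ge1/2$, so every intermediate matrix satisfies $Q_a\le2Q_{\widetilde A}$. The left side of (9) is $|\Xi_{\widetilde A}-\Xi_A|$. Summing its changes over the rounds proves (9). ∎

### A.4 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Put $\kappa=S\varepsilon/\sqrt{1-\varepsilon}$ and

$$\mathcal K=\{(H,\widetilde H):\|\widetilde H-H\|_F^2+\kappa^2\|H\|_F^2\le\kappa^2\}.$$

Properties 1–3 of Lemma 3 are immediate. In case (a), property 4 is Theorem 1.

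In case (b), the polynomial $1-x/b$ satisfies (4) with $M=S=1$. So if $(H,\widetilde H)\in\mathcal K$, then $((I-L/b)^rH,(I-\widetilde L/b)^r\widetilde H)\in\mathcal K$ for every $r$. By property 1, combining these pairs with coefficients $c_{k,r}/M_k$ gives property 4.

In both cases, Lemma 3 yields $\|Z-\widetilde Z\|_F\le\kappa B_K$. ∎

*Proof of Theorem 4.* Since $P$ is stochastic, (3) gives $\|H^{(k)}\|_{2,\infty}\le B_k$. The matrices

$$P^rH^{(k)}/B_k,\qquad0\le k<K,\quad0\le r<\deg p_k,$$

therefore have rows in the unit ball. They do not depend on the sample, and there are fewer than $T$ of them. Apply Theorem 2 to each with failure probability $\delta/T$, and work on the event that all its conclusions hold. Let

$$\mathcal K=\{(H,\widetilde H):\|H\|_{2,\infty}\le1,\ \|\widetilde H\|_{2,\infty}\le1,\ \Phi(H,\widetilde H)\le3/2\}.$$

The function $\Phi$ is even. It is convex, being a log-sum-exp of convex functions, and it is increasing in each $|h_u|$ and each $|\widetilde h_u-h_u|$. Also $\Phi(Y,Y)\le3/2$ whenever $\|Y\|_{2,\infty}\le1$. This verifies properties 1–3 of Lemma 3.

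Suppose $(H^{(k)},\widetilde H^{(k)})/B_k\in\mathcal K$. Theorem 2 and the stochasticity of $P$ and $\widetilde P$ give, by induction on $r$,

$$(P^rH^{(k)},\widetilde P^r\widetilde H^{(k)})/B_k\in\mathcal K\qquad(0\le r\le\deg p_k).$$

Combining these pairs with coefficients $c_{k,r}/M_k$ verifies property 4. Hence $(Z,\widetilde Z)/B\in\mathcal K$. This gives the row bounds and

$$\sum_u\pi_u\exp\Big(\frac{|z_u-\widetilde z_u|}{2\eta B}\Big)\le e^{3/2}<5 .$$

Since $2\eta\le\varepsilon$, (6) follows. Keeping a single term gives (7). ∎

### A.5 Proofs of Corollaries 1 and 2

Put $r_u=|z_u-\widetilde z_u|$. The distance between $u$ and $v$ changes by at most $r_u+r_v$. All rows have norm at most $B$, so their inner product changes by at most $B(r_u+r_v)$. Now (7) gives Corollary 1.

Let $\mathbb E_c$ denote expectation under $\pi$ conditioned on $V_c$. Jensen's inequality and (6) give

$$|\mu_c-\widetilde\mu_c|\le\mathbb E_cr_u\le\varepsilon B\log\big(5/\pi(V_c)\big).$$

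For $|z|,|\widetilde z|\le B$, we have $\|zz^\top-\widetilde z\widetilde z^\top\|_2\le2B|z-\widetilde z|$. Applying this to both terms of $\Sigma_c=\mathbb E_cz_uz_u^\top-\mu_c\mu_c^\top$ proves Corollary 2. ∎

### A.6 Proof of Proposition 1

(a) Take any nonzero Laplacian $L$, with $b=\|L\|_2$ and $\widetilde L=(1-\varepsilon)L$. Let $X$ be a unit top eigenvector. One layer with $p(x)=1-x/b$ gives $Z=0$ and $\widetilde Z=\varepsilon X$. With $K$ layers and $p_k(x)=x/b$, we get $Z=X$ and $\widetilde Z=(1-\varepsilon)^KX$.

(b) Here $L=\frac12(I-\mathbf 1\mathbf 1^\top/n)$. Let $x_1=0$, and let the other entries of $x$ be $\pm1$ with sum zero. Multiply the weight of each edge $\{1,v\}$ by $1+x_v$, and adjust the loops to restore the row sums. Then

$$\widetilde L-L=\frac1{2n}\big(\operatorname{diag}(x)-e_1x^\top-xe_1^\top\big).$$

This matrix annihilates $\mathbf 1$ and has norm at most $(1+\sqrt n)/(2n)\le1/\sqrt n$. So (1) holds with $\varepsilon=2/\sqrt n$. The first entry of $(\widetilde P-P)x$ is $(n-1)/(2n)\ge2/5$.

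(c) and (d). Suppose that $u$ and its neighbors in $\widetilde A$ form a set of size $j\le n/2$. Row $u$ of $\widetilde P-P$ has total sum zero, and its sum outside this set is $-(n-j)/(2n)$. Its sum inside the set is therefore at least $1/4$. Taking $x$ to be the indicator of the set proves (d).

By Cauchy–Schwarz, the same row has norm at least $1/(4\sqrt j)$. When $X=I$, this norm is $|z_u-\widetilde z_u|$, and $B=1$. By (6) and Markov's inequality, at least half of the nodes have error at most $\varepsilon\log10<3\varepsilon$. Each of them has $j\ge\min\{n/2,\,1/(144\varepsilon^2)\}$. In the stated range of $\varepsilon$, this minimum equals $1/(144\varepsilon^2)\ge4$, which proves (c). ∎
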